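# Counting errors in noisy similarity graphs: a short proof of the DIBS bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Guidetti gave upper and lower bounds on the asymptotic training error of Siamese Neural Networks (SNNs) on a dense similarity graph with noisy pair labels. This work derives both bounds from one exact formula. The proof changes one label in each of a family of disjoint defects and constructs a network that fits the result. The original statement does not specify which networks are admitted in the limit, and this choice matters. Under the rule used in its proof, that a class chain with exactly one negative label forces an error, we obtain the stated theorem and its corollary, with equality in the lower bound. We also compute the error of unrestricted networks. There the upper bound holds, but the lower bound is too large by a term exponentially small in the class size. If all predictions must be transitive, the upper bound is false.

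## 1 Introduction

An SNN maps two images to vectors using shared weights and calls the images similar when the vectors are close. Fonseca and Guidetti [1] observed that noise on the pair labels can keep the training error of such a model positive at every network size. They named this effect *Density-Induced Break of Similarity* (DIBS), and their Theorem 1 bounds its magnitude.

Their argument, given in outline, sorts the inconsistent closed paths of the similarity graph into three families and sums over their lengths. Since several paths can be responsible for the same error, it also uses collapsed configurations to deal with overlaps. *Here we avoid both steps by exhibiting an optimal network.*

One point has to be settled first. The limit defining the error in [1] specifies neither a training procedure nor a set of admissible predictions. We take it to mean the expected smallest error and state the admissible set explicitly. Our results are the following.

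- When predictions must be consistent along each class chain, the error equals the lower bound of [1]. Both inequalities and the two-class corollary follow, for all nondegenerate parameters.
- When predictions are unrestricted, the error is exactly $P(1-P)/(2(n_c-1))$, for noise level $P$ and $n_c$ classes of at least three images. The additional term $\mathcal E_{\rm sim}$ in the lower bound of [1] must then be deleted.
- The stated bounds also fail for fully transitive predictions and for minimizers of the contrastive loss. These counterexamples are in the Supplementary Material and play no part in the proof.

### 1.1 Related work

The closest work is [1], which contains the only argument for these bounds known to us. The model and the two expected defect counts used below come from that paper. What we add is that these defects account for the entire error.

Our network combines known ideas. Representing a vertex by its incident edges is the classical intersection representation of a graph [2]. Representations by thresholded distances and inner products were studied by Maehara [3] and by Reiterman, Rödl and Šiňajová [4]. The triangular ReLU construction is that of Zhang et al. [5]. We prove everything we use from these sources.

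Maximizing the fraction of correctly classified pairs over embeddings is studied algorithmically in [6]. With transitive predictions the problem becomes correlation clustering [7]. In that setting, cycles with exactly one negative edge are the classical obstruction [8], and packing them is a standard lower bound (see, e.g., [9]). We use this bound in Sec. A.2.

## 2 Dataset construction

We use the model of [1, Theorem 1].

**Similarity graph.** There are $n_c\ge2$ classes with $N_c\ge2$ images each. The $N=n_cN_c$ images $x_i^c$ are distinct points of a Euclidean space, and indices are taken modulo $N_c$. Each image $x_i^c$ generates two training pairs:

- a *link* $\{x_i^c,x_{i+1}^c\}$, with label 1 (similar);
- a *cross pair* $\{x_i^c,x_i^{c'}\}$, with label 0 (different), where $c'\ne c$ is uniform and chosen independently for each image.

There are thus $2N$ training pairs, counted with multiplicity. The $N_c$ links of a class form its *chain*. A cross pair is *doubled* when its two images choose each other. (Algorithm 1 in the supplement of [1] also randomizes the partner's index. We follow the theorem, in which the indices agree.)

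**Noise introduction.** The transformation $\mathcal T_{\rm PLN}(2P)$ replaces each label, independently and with probability $2P$, by a fair bit. Each label is therefore flipped independently with probability $P$. We assume $0<P\le1/2$, since at $P=0$ the two bounds of [1] would give $0<0$.

### 2.1 Network setup

As in [1], a branch $z$ is a multilayer perceptron with three ReLU layers of equal width $w$. The SNN calls $x$ and $y$ similar when $\|z(x)-z(y)\|<1/2$ or, in the cosine setup, when their cosine similarity exceeds $\cos(\pi/6)$. On unit vectors both rules read

$$
\langle z(x),z(y)\rangle>\tau,\qquad \tau=\tfrac78\ \text{ or }\ \tau=\cos\tfrac\pi6 . \tag{1}
$$

The training error is the fraction of the $2N$ pairs on which the prediction differs from the noisy label.

Call an SNN *chain-consistent* if no chain has exactly one link predicted different. This is transitivity within each chain. It is the rule behind item 1 of the proof in [1], which produces the term $\mathcal E_{\rm sim}$. We set

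$$
\mathrm{Error}_{\rm DIBS}=\lim_{w\to\infty}\mathbb E\Big[\min_{\text{chain-consistent SNNs of width }w}\mathrm{TrainError}\Big],
$$

where the expectation is over the pairs and the noise. We define $\mathrm{Error}_{\rm free}$ in the same way, with the minimum over all SNNs of width $w$.

## 3 Results

**Magnitude of DIBS.** The quantities appearing in [1] are

$$
L=\frac{P(1-P)}{2(n_c-1)},\qquad \mathcal E_{\rm sim}=\frac{P(1-P)^{N_c-1}}2,
$$

$$
\mathcal E_{\rm diff}=\sum_{m=2}^{n_c}\frac{mP^{m-1}(1-P)}{2^m(n_c-1)^{m-1}}\,\frac{(n_c-2)!}{(n_c-m)!}\ \sum_{i=0}^{\lfloor N_c/2\rfloor}\Big(\frac{1-P}2\Big)^{2i}.
$$

**Theorem 1.** *Let $n_c,N_c\ge2$ and $0<P\le1/2$. For either output rule,*

$$
L=\mathrm{Error}_{\rm DIBS}-\mathcal E_{\rm sim}<\mathcal E_{\rm diff}. \tag{2}
$$

*In particular, the bounds $L\le\mathrm{Error}_{\rm DIBS}-\mathcal E_{\rm sim}<\mathcal E_{\rm diff}$ of [1] hold. If $N_c\ge3$, then also $\mathrm{Error}_{\rm free}=L$. Both limits are attained for every $w\ge3N+1$.*

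**Corollary 1.1.** *For $n_c=2$, we have $\mathrm{Error}_{\rm DIBS}-\mathcal E_{\rm sim}=P(1-P)/2$.*

The corollary is a special case of (2). To prove the theorem, fix $w\ge3N+1$.

**Step 1: an SNN can fit any labels that agree on repeated pairs.** Given such labels, let $S$ be the set of pairs labeled 1, and let $\deg x<N$ be the number of members of $S$ containing $x$. Choose distinct coordinate vectors of $\mathbb R^w$: one called $e_0$, one $e_s$ for each $s\in S$, and one $e_x$ for each image. Put $b=(1-\tau)/N$ and $a=\tau-b/2$, and define

$$
v_x=\sqrt a\,e_0+\sqrt b\sum_{s\in S:\,x\in s}e_s+\sqrt{1-a-b\deg x}\;e_x .
$$

Since $a>0$ and $a+b\deg x<\tau+bN=1$, these are unit vectors with nonnegative entries. For $x\ne y$, their inner product is $\tau+b/2$ if $\{x,y\}\in S$ and $\tau-b/2$ otherwise. By (1), they reproduce all the labels.

A branch can assign arbitrary nonnegative vectors to the images. Indeed, choose a linear functional $\ell$ with distinct values $t_1<\dots<t_N$ on the images, and choose $t_0<t_1$. Let the first layer compute $\max(0,\ell(x)-t_{j-1})$ for $j=1,\dots,N$. The values of these units on the images form a triangular matrix with positive diagonal, which is invertible. Hence a linear map in the second layer sends the features of each image $x$ to $v_x$. Take the identity in the third layer. The last two ReLUs leave the nonnegative vectors $v_x$ unchanged.

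**Step 2: the smallest number of errors is the number of defects.** A *defect* is a chain, or a doubled cross pair, that carries exactly one noisy label 0. Let $A$ count the defects of the first kind and $B$ those of the second. Distinct defects share no training pair.

Every SNN errs on each defect of the second kind, because the two copies receive the same prediction. A chain-consistent SNN also errs on each defect of the first kind. It therefore makes at least $A+B$ errors.

Conversely, change the single 0 in every defect to 1. Repeated pairs now have equal labels, and no chain has exactly one 0. By Step 1 some SNN fits the new labels. It is chain-consistent and makes exactly $A+B$ errors on the noisy labels.

If $N_c\ge3$, no link is repeated. Changing only the defects of the second kind then shows that the minimum over all SNNs is $B$.

**Step 3: take expectations.** A chain is a defect when exactly one of its labels is flipped. Two images of equal index choose each other with probability $(n_c-1)^{-2}$, and the two labels then disagree with probability $2P(1-P)$. Thus

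$$
\frac{\mathbb EA}{2N}=\frac{n_c\,N_cP(1-P)^{N_c-1}}{2N}=\mathcal E_{\rm sim},
\qquad
\frac{\mathbb EB}{2N}=\frac{N_c}{2N}\binom{n_c}2\frac{2P(1-P)}{(n_c-1)^2}=L .
$$

This gives both exact values. Finally, all terms of $\mathcal E_{\rm diff}$ are positive, the term $(m,i)=(2,0)$ equals $L$, and the term $(2,1)$ is present because $N_c\ge2$. Hence $L<\mathcal E_{\rm diff}$. ∎

## 4 Discussion and conclusions

The DIBS bounds follow from counting disjoint defects. No closed paths other than the chains and the doubled pairs enter the proof, and only two terms of $\mathcal E_{\rm diff}$ are needed. The exact value is also consistent with the experiments of [1], where the measured training error follows the lower bound.

**Limitations.** The statement of [1] cannot be proved independently of what the asymptotic error means. Four natural readings behave as follows.

| Reading | Status of the bounds in [1] |
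|---|---|
| Best chain-consistent SNN | Both hold, as does the corollary (Theorem 1). |
| Best unrestricted SNN, $N_c\ge3$ | The upper bound holds. The lower bound fails by exactly $\mathcal E_{\rm sim}$ (Theorem 1). |
| Best equivalence relation | The upper bound fails (Sec. A.2). |
| Minimizer of the contrastive loss | The lower bound fails (Sec. A.3). |

For two classes, Sec. A.1 shows that the first reading is the only one that keeps both the chain rule and the corollary of [1]. In practice the first two readings are indistinguishable: at the experimental values $n_c=10$, $N_c=300$, $P=0.1$, we have $L=0.005$ and $\mathcal E_{\rm sim}\approx10^{-15}$.

The proof applies to any branch architecture that can assign arbitrary nonnegative vectors to the images. We have not checked this property for the convolutional branches of [1], and we do not claim that a particular optimizer reaches the minimum. The lower bound $L$ on the expected error holds for every branch architecture and optimizer.

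**Outlook.** The vectors of Step 1 clear the decision threshold by a margin of order $1/N$. It would be interesting to determine the smallest error when a fixed margin is required, since longer closed paths can then matter.

## A Supplementary Material

### A.1 The corollary determines the admissible predictions

Let $n_c=2$, so that only the labels are random. Let $\mathcal C$ be the set of prediction patterns of chain-consistent SNNs on the training pairs. Suppose the corollary holds when the error is minimized over a fixed subset $\mathcal H\subseteq\mathcal C$. We show that $\mathcal H=\mathcal C$.

For each labeling, the minimum over $\mathcal H$ is at least the minimum over $\mathcal C$. By Theorem 1 their expectations agree. Every labeling has positive probability, so the two minima agree for every labeling. Taking any member of $\mathcal C$ as the labeling makes both minima zero, so that member belongs to $\mathcal H$.

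### A.2 Full transitivity violates the upper bound

Take $n_c=10$, $N_c=300$ and $P=0.1$. We show that $\mathcal E_{\rm sim}+\mathcal E_{\rm diff}<0.0070$, while the best equivalence relation on the images has expected error above $0.0072$.

Since $(n_c-2)!/(n_c-m)!\le(n_c-1)^{m-2}$ and $m\le2^{m-1}$, the $m$-th coefficient of the outer sum in $\mathcal E_{\rm diff}$ is at most $LP^{m-2}$. Summing both geometric series gives

$$
\mathcal E_{\rm diff}\le\frac{0.005}{0.9\,(1-0.45^2)}<0.00697 .
$$

As $\mathcal E_{\rm sim}<10^{-14}$, the first claim follows.

For the second, let $e=\{x_i^c,x_i^{c'}\}$ be the cross pair generated by $x_i^c$. Call $e$ a *seed* if the following hold for some $k\in\{1,2,3,4\}$:

1. The pair $e$ has label 1, and no other cross pair with label 1 touches class $c$ or $c'$ at the indices $i,\dots,i+k$.
2. The $2k$ links of these two classes from index $i$ to index $i+k$ have label 1.
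3. The first index after $i$ at which a cross pair joins $c$ and $c'$ is $i+k$.

The seed, these links and one cross pair from condition 3 form a cycle with exactly one label 0. Every equivalence relation errs on that cycle.

Cycles of distinct seeds share no training pair. Suppose two of them share a link. Then both seeds touch the class of that link, and one of the two index intervals contains the starting index of the other. This contradicts condition 1. Sharing the closing cross pair would imply sharing the last links. Finally, a seed is the only cross pair with label 1 on its cycle, so seeds are not shared either.

It remains to compute the probability $p$ that $e$ is a seed. Fix $c'$. At any one index, the probability that none of the other eight classes generates a cross pair with label 1 touching $c$ or $c'$ is

$$
u=(1-2P/9)^8>0.835 .
$$

Index $i$ contributes a factor $P(1-P)u$. For conditions 1 and 2, each later index contributes $q=(1-P)^4u>0.547$, since two links and two cross pairs must also stay unflipped. Independently of these events, a cross pair joins $c$ and $c'$ at a given later index with probability $r=1-(8/9)^2=17/81$. The events for different $k$ are disjoint, so

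$$
p=P(1-P)u\;qr\sum_{j=0}^{3}\big(q(1-r)\big)^j
>0.075\cdot0.114\sum_{j=0}^{3}0.43^j>0.0144 .
$$

The expected number of seeds is $Np$. The expected smallest error is therefore at least $Np/(2N)>0.0072$.

### A.3 Loss minimization violates the lower bound

Fix $n_c=2$, $N_c\ge5$ and $w\ge N$, and use the Euclidean output rule. In the unnormalized contrastive loss, a pair at distance $d$ costs $d^2$ if its label is 1 and $\max(0,1-d)^2$ if its label is 0. A misclassified pair costs at least $1/4$.

Consider any SNN whose total loss is less than $1/20$ above the infimum. By Step 1, we may compare it with any placement of the images on $[0,\infty)$.

- *No label is flipped.* Placing the two classes at 0 and 1 gives loss 0. The SNN therefore makes no error.
- *Only one link is flipped.* Place its chain in order at $0,1/N_c,\dots,(N_c-1)/N_c$, with the flipped link joining the two ends. Place the other class at 2. The loss is $1/N_c\le1/5$, so the SNN has loss below $1/4$ and makes no error.
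- *Only one cross pair is flipped.* Place the classes at 0 and 1, and move the two images of that pair to $1/6$ and $5/6$ respectively. The loss is $4/9+1/9+4/36=2/3$. In any embedding, the two contradictory copies of the pair cost at least $1/2$ together. The SNN thus spends less than $1/6+1/20<1/4$ on the other pairs and makes exactly one error.

As $P\to0$, the third case has probability $2N_cP+O(P^2)$, and two or more flips have probability $O(P^2)$. There are $4N_c$ pairs, so the expected training error is $P/2+O(P^2)$, uniformly in $w$. The lower bound of [1] is $\mathcal E_{\rm sim}+L=P+O(P^2)$, and hence fails for all sufficiently small $P>0$.
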